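# Power-Distortion Metrics of Entire Paths over Gaussian Sensor Networks: A Weak-Sensor Formula and Its Uncomputability Above Unit Bandwidth

Claude

*Autonomous unpublished manuscript*

*Abstract*—A vehicle that collects data from a Gaussian sensor network is usually steered by a distortion metric attached to its current position. Sensors with memory, however, can code across all the positions of a path. This paper studies the resulting metric of an entire path: the least mean squared error of source reconstruction over all block codes, without feedback and with a sum-power constraint at each waypoint. First, this metric is determined by a matrix formula, up to an explicit error that is uniform in the block length. The error vanishes as the individual sensors become weak, provided that the total sensing quality and received energy stay bounded. Next, the formula is shown to change its nature at one channel use per source sample. At this bandwidth it is the time average of the amplify-and-forward metric of Akyol and Mitra. At every fixed larger rational bandwidth, neither the formula nor the true metric can be approximated to a requested accuracy by any algorithm, and no algorithm can tell whether a given path is better than hovering at a given point. This holds for identical sensors in the plane, possibly co-located, with inverse-square channel gains.

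## I. INTRODUCTION

An autonomous vehicle (AV) that gathers sensor data needs a way to compare routes. Akyol and Mitra [1] proposed to use the power-distortion function of the network for this purpose. In their model, the sensors observe a Gaussian source in noise and transmit over a Gaussian multiple-access channel whose gains depend on the position of the AV. For each position, they derived an upper bound on the distortion from the amplify-and-forward (AF) scheme, and a lower bound from data processing and maximal correlation. Their simulations show that the two bounds can send the AV along quite different routes.

These are metrics of a *point*. A sensor that stores its observations can spread them over the whole route, and the AV can decode everything it has heard jointly. We therefore ask: *what is the power-distortion metric of a path, and can it be obtained from the metrics of its points?* We answer this for source reconstruction in networks of individually weak sensors. The answer depends on the bandwidth $b$, the number of channel uses per source sample.

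For a static receiver, AF is optimal in symmetric networks [2] and under matching conditions on the parameters [3], [4]. Its optimal power allocation was found in [5], and linear coding for a single transmitter over vector channels was solved in [6]. For a moving receiver, [7] optimizes the time-averaged error of a linear scheme, and [8] linearly combines receptions from several locations. These two works do not bound the performance of arbitrary codes.

On the side of computability, network coding is undecidable [9]. Closest to our negative result is the recent preprint [10] on the uncomputability of capacity for Gaussian networks with relays, which also draws on MIP\*=RE [11]. We claim no priority for the use of that theorem in information theory. The setting here has one scalar source, one hop and one receiver, and its gains are dictated by distances in the plane.

Our contributions are as follows:

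- We prove that linear codes are optimal along any path, up to an explicit error that is small for weak sensors and does not depend on the block length. No symmetry or matching condition is needed. This gives a matrix formula for the metric of a path (Theorem 1).
- We evaluate the formula when $b\le1$, and when every waypoint offers at least one channel use per sample (Theorem 2). For weak sensors and $b=1$, the AF bound of [1] is the correct metric, and the metric of a path is its time average.
- For every fixed rational $b>1$, we show that the true metric is uncomputable under the planar path-loss law of [1] (Theorem 3). Choosing the better of two paths is undecidable as well (Corollary 1). The accuracy is part of the input, and the numbers of sensors and waypoints are unbounded.

Section II describes the model. Section III derives the formula, and Section IV proves the negative results. Section V concludes.

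## II. COMMUNICATION MODEL

### A. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the associated inner product, and $\|\cdot\|_{op}$, $\|\cdot\|_*$ for the operator and nuclear norms. For a random vector or matrix, $\|\xi\|^2=\mathbb E|\xi|^2$. For $N\times N$ matrices, $\tau(A)=\operatorname{tr}(A)/N$ and $|A|_\tau=|A|/\sqrt N$. Projections are orthogonal. We set $\psi(x)=x/(1+x)$, and scalar functions act on symmetric matrices through their eigenvalues.

### B. Problem Definition

Sensor $m\in\{1,\dots,M\}$ observes $U_m=\beta_mS+W_m$, where $\beta_m>0$ and $S,W_1,\dots,W_M$ are independent standard Gaussian vectors in $\mathbb R^N$.

A *path* consists of waypoints $y_1,\dots,y_K$ and rational dwell times $b_k>0$. Its *bandwidth* is $b=\sum_kb_k$. We consider block lengths $N$ for which all $n_k=b_kN$ are integers. At $y_k$, the AV receives

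$$Y_k=Z_k+\sum_m\alpha_{mk}X_{mk}\in\mathbb R^{n_k}. \tag{1}$$

Here $\alpha_{mk}>0$ are known gains and $Z_k$ is independent standard Gaussian noise. Each $X_{mk}$ is an arbitrary measurable function of $U_m$, subject to

$$\sum_mr_m\|X_{mk}\|^2\le n_kP_T\quad\text{for every }k, \tag{2}$$

with given weights $r_m>0$. There is no feedback, and travel between waypoints is not charged.

Let $J_N$ be the infimum of $\frac1N\|S-\mathbb E[S|Y_1,\dots,Y_K]\|^2$ over all encoders. The *metric of the path* is $J=\inf_NJ_N$. By subadditivity, it is also the limit of $J_N$. For $K=1$ and $b=1$, this is the metric $J_S(P_T)$ of [1]. The AF bound of [1, Theorem 2] at $y_k$ is

$$J^U(y_k)=\Big(1+\sum_m\beta_m^2\psi(g_{mk})\Big)^{-1},\qquad g_{mk}=\frac{P_T\alpha_{mk}^2}{r_m(1+\beta_m^2)}. \tag{3}$$

## III. DISTORTION METRIC OF A PATH

### A. Upper and Lower Bounds

Let $\mathcal R_N$ be the set of tuples $(R_1,\dots,R_K)$ of real positive semidefinite $N\times N$ matrices with $\operatorname{rank}R_k\le b_kN$ and $\tau(R_k)=b_k$. Define

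$$H_m=\sum_kg_{mk}R_k,\qquad \mathcal I=\sum_m\beta_m^2\psi(H_m),\qquad \Psi_N=\min_{\mathcal R_N}\tau\big((I+\mathcal I)^{-1}\big), \tag{4}$$

and $\Psi=\inf_N\Psi_N$. Also let

$$\beta_*=\max_m\beta_m,\quad \gamma=\sum_m\beta_m^2,\quad p=P_T\sum_kb_k\max_m\frac{\alpha_{mk}^2}{r_m},\quad \varepsilon=6\beta_*^{1/5}(1+\gamma+p). \tag{5}$$

**Theorem 1.** *If $\beta_*\le1$, then $\Psi_N-\varepsilon\le J_N\le\Psi_N$ for every $N$, and a linear code achieves $\Psi_N$. In particular, $\Psi-\varepsilon\le J\le\Psi$.*

The converse uses the following lemma, proved in Appendix A. Stack the receptions as $Y=Z+\sum_mV_m\in\mathbb R^{bN}$, where $V_m=(\alpha_{mk}X_{mk})_k$.

**Lemma 1.** *Let $\beta_*\le1$. For any encoders satisfying (2), put $f=\mathbb E[S|Y]$, $C_m=\mathbb E[fW_m^T]$ and $A_m=\mathbb E[V_mW_m^T]$. There is an $N\times bN$ matrix $B$ such that*

$$\|S-f\|^2\ge\Big|I-\sum_m\beta_mC_m\Big|^2+\sum_m|C_m|^2+|B|^2, \tag{6}$$

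$$2\sum_m\beta_m\|C_m-BA_m\|_*\le N\varepsilon. \tag{7}$$

*Proof of Theorem 1:* The tuples in $\mathcal R_N$ are exactly those of the form $R_k=L_kL_k^T$, with $L_k\in\mathbb R^{N\times n_k}$ and $|L_k|^2=n_k$. Given such matrices, set

$$\Lambda_m=[\sqrt{g_{m1}}L_1,\dots,\sqrt{g_{mK}}L_K],\quad D=(I+\mathcal I)^{-1},\quad \Theta_m=\beta_m(I+H_m)^{-1}D.$$

Then $H_m=\Lambda_m\Lambda_m^T$ and $\|\Theta_m\|_{op}\le\beta_m$. For arbitrary $C_m\in\mathbb R^{N\times N}$ and $T_m\in\mathbb R^{bN\times N}$, consider

$$\Phi(C,T)=\Big|I-\sum_m\beta_mC_m\Big|^2+\sum_m|C_m|^2+\sum_m|T_m|^2.$$

Let $T_m^*=\Lambda_m^T\Theta_m$ and $C_m^*=\Lambda_mT_m^*=H_m\Theta_m$, so that $I-\sum_m\beta_mC_m^*=D$. Apply $|X|^2\ge2\langle X,X^*\rangle-|X^*|^2$ to each term of $\Phi$, and use $\beta_mD=(I+H_m)\Theta_m$. This gives

$$\Phi(C,T)\ge2\operatorname{tr}D-\Phi(C^*,T^*)-2\sum_m\langle\Theta_m,C_m-\Lambda_mT_m\rangle,$$

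with equality at $(C^*,T^*)$. Hence $\Phi(C^*,T^*)=\operatorname{tr}D$, and

$$\Phi(C,T)\ge\operatorname{tr}D-2\sum_m\beta_m\|C_m-\Lambda_mT_m\|_*. \tag{8}$$

*Upper bound.* Split $T_m^*$ into blocks $T_{mk}^*$ of $n_k$ rows, and put $t_k^2=\sum_m|T_{mk}^*|^2/n_k$. Let $X_{mk}=\sqrt{g_{mk}}\,T_{mk}^*U_m/(\alpha_{mk}t_k)$, with silence if $t_k=0$. These encoders satisfy (2). The estimate

$$\sum_kt_kL_kY_k=\sum_mC_m^*U_m+\sum_kt_kL_kZ_k$$

has squared error $\Phi(C^*,T^*)=\operatorname{tr}D$.

*Lower bound.* Apply Lemma 1, and split $A_m$ and $B$ into blocks $A_{mk}$ and $B_k$ according to the waypoints. Since $\mathbb E[W_m|U_m]=U_m/(1+\beta_m^2)$, Bessel's inequality gives $|A_{mk}|^2\le\alpha_{mk}^2\|X_{mk}\|^2/(1+\beta_m^2)$. By (2), $\sum_m|A_{mk}|^2/g_{mk}\le n_k$.

Write $B_k=t_kL_k$ with $|L_k|^2=n_k$, and let $T_{mk}=t_kA_{mk}/\sqrt{g_{mk}}$. Then $\Lambda_mT_m=BA_m$ and $\sum_m|T_m|^2\le|B|^2$. Now (6)–(8) yield

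$$\|S-f\|^2\ge\Phi(C,T)\ge N(\Psi_N-\varepsilon).\qquad∎$$

**Remark 1.** *If $\beta_m=O(M^{-1/2})$, while $P_T$, $b$ and $\alpha_{mk}^2/r_m$ stay bounded, then $\varepsilon=O(M^{-1/10})$. We have not optimized the exponent. The bound allows $N$ to be arbitrarily large compared with $M$, so a fixed-dimensional central limit theorem would not suffice.*

### B. Closed-Form Cases

**Theorem 2.** *(i) If $b\le1$, then*

$$\Psi=1-b+\sum_kb_kJ^U(y_k). \tag{9}$$

*(ii) If $b_k\ge1$ for every $k$, then*

$$\Psi=\Big(1+\sum_m\beta_m^2\,\psi\Big(\sum_kb_kg_{mk}\Big)\Big)^{-1}. \tag{10}$$

*Proof:* (i) Mutually orthogonal projections $R_k$ achieve (9). For the converse, list the columns of all the $L_k$, padded with zero columns, as $l_1,\dots,l_N$. Put $a_{mt}=g_{mk}|l_t|^2$ if $l_t$ belongs to $L_k$, and $a_{mt}=0$ for padding. Order the columns so that $\iota_t=\sum_m\beta_m^2\psi(a_{mt})$ is nonincreasing.

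For $0\le i<N$, let $\Pi$ be a projection of rank $N-i$ that annihilates $l_1,\dots,l_i$. Then

$$\operatorname{tr}\big(\Pi\psi(H_m)\big)\le\operatorname{tr}\psi(\Pi H_m\Pi)=\operatorname{tr}\psi(\Lambda_m^T\Pi\Lambda_m)\le\sum_{t>i}\psi(a_{mt}).$$

Both inequalities use $v^T\psi(H)v\le\psi(v^THv)$ for unit vectors $v$. The first applies it in an eigenbasis of the compression of $H_m$, and the second in the standard basis.

Hence the $N-i$ smallest eigenvalues of $\mathcal I$ sum to at most $\sum_{t>i}\iota_t$. Since $1/(1+x)$ is convex and decreasing, weak majorization [13] gives

$$\operatorname{tr}(I+\mathcal I)^{-1}\ge\sum_t(1+\iota_t)^{-1}.$$

Each summand is convex in $|l_t|^2$, and $|l_t|^2$ averages to one over the columns of each $L_k$. Jensen's inequality gives (9).

(ii) By Jensen's inequality, $\tau((I+\mathcal I)^{-1})\ge(1+\tau(\mathcal I))^{-1}$ and $\tau(\psi(H_m))\le\psi(\tau(H_m))$. Both are equalities for $R_k=b_kI$, which is feasible. ∎

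**Remark 2.** *For $b\le1$ and $\beta_*\le1$, no path improves by more than $\varepsilon$ on hovering at its best waypoint. For $b>1$, the ranges of the $R_k$ cannot be mutually orthogonal if all dwell time is used. The code must then choose their overlaps, and this choice is the source of the difficulty below.*

## IV. LIMITS OF PATH PLANNING

A *planar instance* has sensors $x_m$ and waypoints $y_k\ne x_m$ at rational points of $\mathbb R^2$, with gains $\alpha_{mk}=|x_m-y_k|^{-2}$ as in [1]. It has $r_m=1$, a rational $P_T$, and a common rational $\beta_m=\beta\le1$. Several sensors may share a site.

A real function of finite data is *lower semicomputable* if some algorithm, given the data, lists rationals whose supremum is the value of the function. Every function that can be approximated to any requested accuracy has this property.

**Theorem 3.** *Fix a rational $b>1$. On planar instances of bandwidth $b$, neither $J$ nor $\Psi$ is lower semicomputable.*

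Thus no algorithmically generated family of converse bounds is tight in general.

### A. Preliminaries

We say that $F$ *reduces* to $F'$ if, from an input $i$ and a rational $\eta>0$, one can compute an input $i'$ and rationals $c>0$ and $c'$ with $|F(i)-cF'(i')-c'|\le\eta$. In that case, lower semicomputability of $F'$ implies that of $F$.

For a rational symmetric $d\times d$ matrix $\Gamma$ with $d\ge3$, and a rational $\boldsymbol c\in(0,1)^d$, define

$$\omega(\Gamma,\boldsymbol c)=\inf\sum_{u,v}\Gamma_{uv}\tau(\Pi_u\Pi_v). \tag{11}$$

The infimum is over real projections of any common size with $\tau(\Pi_v)=c_v$. Appendix C deduces the following from [11].

**Lemma 2.** *The function $\omega$ is not lower semicomputable.*

A *layout* consists of a path, sites $x_j$ distinct from its waypoints, and weights $w_j>0$, all rational. Put

$$h_{jk}=|x_j-y_k|^{-4},\qquad \Omega=h^T\operatorname{diag}(\boldsymbol w)h,\qquad G_j=\sum_kh_{jk}R_k,$$

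$$q(R)=\sum_jw_j\tau(G_j^2)=\sum_{k,l}\Omega_{kl}\tau(R_kR_l),\qquad Q=\inf_N\min_{\mathcal R_N}q(R). \tag{12}$$

Evaluating $q$ at a rational diagonal tuple gives a computable bound $\bar Q\ge Q$.

The matrix $\Omega$ is constrained by the geometry. Its Schur complements are much less so, as we prove in Appendix B.

**Lemma 3.** *Let $d\ge3$. Every symmetric matrix in some neighborhood of $I_d$ is a limit of Schur complements $\Sigma=\Omega_{11}-\Omega_{12}\Omega_{22}^{-1}\Omega_{21}$ of layouts with $\Omega\succ0$. Here the first block consists of the first $d$ waypoints.*

We also use two elementary facts.

(F1) Let $R\in\mathcal R_N$ and $b_k\le1$. If $\Pi_k$ is a projection of rank $b_kN$ whose range contains that of $R_k$, then $|R_k-\Pi_k|_\tau^2=\tau(R_k^2)-b_k$.

(F2) Suppose $R_k'\succeq0$, $\operatorname{rank}R_k'\le b_kN$ and $\tau(R_k')\ge(1-\eta)b_k>0$ for all $k$. Then $q(R')\ge(1-\eta)^2Q$. This follows by rescaling each $R_k'$, because every term in (12) is nonnegative.

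### B. Proof of Theorem 3

We give three reductions. All constants in $O(\cdot)$ are computable from the given layout and $b$, and are independent of $N$.

*Step 1: $\omega$ reduces to $Q$ on layouts of bandwidth greater than $b$.* Fix $\Gamma$, $\boldsymbol c$, a rational $\eta\in(0,1)$ and a rational $a\ge\|\Gamma\|_{op}+1$. Search for a rational $0<t\le\eta/(2a^2)$, and for positions and weights with $\Omega\succ0$, such that

$$\Sigma=I+t\tilde\Gamma,\qquad|\tilde\Gamma-\Gamma|\le\eta.$$

The search terminates by Lemma 3. Let $\Xi=\Omega_{22}^{-1}\Omega_{21}$. Choose dwell times $b_v=c_v$ for $v\le d$, and integers $b_k\ge b+\sum_v|\Xi_{kv}|$ for $k>d$.

Write $\mathring R=R-\tau(R)I$. Completing the square gives

$$q(R)\ge\boldsymbol b^T\Omega\boldsymbol b+\sum_{u,v\le d}\Sigma_{uv}\tau(\mathring R_u\mathring R_v), \tag{13}$$

with equality if $\mathring R_k=-\sum_v\Xi_{kv}\mathring R_v$ for all $k>d$. When $R_1,\dots,R_d$ are projections, this choice is feasible. Indeed, the resulting $R_k$ are positive semidefinite, have the correct traces, and face no rank restriction.

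For general $R$, take $\Pi_v$ as in (F1). Let $\delta^2=\sum_v|R_v-\Pi_v|_\tau^2$ and $c_0=\sum_vc_v(1-c_v)\le d$. The last sum in (13) is at least

$$c_0+t\sum_{u,v}\tilde\Gamma_{uv}\tau(\mathring\Pi_u\mathring\Pi_v)+\delta^2-ta\delta(2\sqrt d+\delta),$$

with equality when $\delta=0$. As $ta\le1/2$, the terms involving $\delta$ total at least $-2t^2a^2d\ge-t\eta d$. Replacing $\tilde\Gamma$ by $\Gamma$ changes the expression by at most $t\eta d$. Therefore

$$\Big|\omega(\Gamma,\boldsymbol c)-\boldsymbol c^T\Gamma\boldsymbol c-\frac{Q-\boldsymbol b^T\Omega\boldsymbol b-c_0}{t}\Big|\le2\eta d. \tag{14}$$

*Step 2: the bandwidth can be made exactly $b$.* Given a layout of bandwidth $b^\circ>b$, let $\theta=(b-1)/(b^\circ-1)\in(0,1)$. Multiply all dwell times by $\theta$. Add a waypoint $y_0$ with dwell time $b_0=1-\theta$, placed near the site $x_1$ so that $\zeta=h_{10}$ is large. The new bandwidth is $b$. Denote the new objective and its infimum by $q'$ and $Q'$. By (F1),

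$$q'(R)-\Omega_{00}b_0=\Omega_{00}|R_0-\Pi_0|_\tau^2+2\sum_{k\ge1}\Omega_{0k}\tau(R_0R_k)+q(R_1,\dots,R_K), \tag{15}$$

where $\Omega_{00}\ge w_1\zeta^2$ and $\Omega_{0k}\ge w_1h_{1k}\zeta$.

Take $R_0$ to be a projection, and place a direct sum of copies of an old tuple in its kernel. This shows that $Q'-\Omega_{00}b_0\le\theta Q$.

Conversely, it suffices to consider tuples for which (15) is at most $\bar Q$. All its terms are nonnegative, so $|R_0-\Pi_0|_\tau$ and $\tau(R_0R_k)$ are $O(1/\zeta)$, and $|R_k|_\tau=O(1)$. Hence $\tau(\Pi_0R_k)=O(1/\zeta)$.

Let $R_k'$ be the compression of $R_k$ to $\ker\Pi_0$, which has dimension $\theta N$. These matrices satisfy the old rank constraints, and their normalized traces are the old dwell times up to $O(1/\zeta)$. Compression does not increase $|G_j|$, so $q(R_1,\dots,R_K)\ge\theta q(R')$. By (F2),

$$Q'=\Omega_{00}b_0+\theta Q+O(1/\zeta). \tag{16}$$

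*Step 3: $Q$ reduces to $\Psi$ and to $J$ on the same path.* Normalize $\sum_jw_j=1$, and fix a small rational $s\in(0,1)$. Take $\beta=i^{-5}$ for an integer $i$ such that all $M_j=s^3w_j/\beta^2$ are integers. Place $M_j$ sensors at $x_j$, and set $P_T=s(1+\beta^2)$. Then

$$\mathcal I=s^3\sum_jw_j\psi(sG_j)\preceq s^3I,$$

so $\Psi$ does not depend on $\beta$. Since $\gamma=s^3$ and $p$ is bounded in $\beta$, we can choose $\beta$ so that $\varepsilon\le s^6$.

Let $\phi(x)=x^2/(1+sx)$ and $\mu=\sum_{j,k}w_jh_{jk}b_k$. From $\psi(sx)=sx-s^2\phi(x)$ and $0\preceq(I+\mathcal I)^{-1}-I+\mathcal I\preceq s^6I$, we obtain

$$\Psi=1-s^4\mu+s^5Q_s+O(s^6),\qquad Q_s=\inf_N\min_{\mathcal R_N}\sum_jw_j\tau(\phi(G_j)).$$

Clearly $Q_s\le Q$. For the reverse bound, take a tuple with $\sum_jw_j\tau(\phi(G_j))\le\bar Q$, and let $h_-=\min h_{jk}$. The map $\tau\circ\phi$ is monotone in the semidefinite order, so $\tau(\phi(h_-R_k))\le\bar Q$. Moreover,

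$$\phi(h_-x)\ge\frac{h_-^2\,x}{(1+h_-)\sqrt s}\qquad\text{for }x\ge s^{-1/2}.$$

Thus the truncation $R_k'=\min(R_k,s^{-1/2})$ lowers each normalized trace by $O(\sqrt s)$. The corresponding $G_j'\preceq G_j$ have operator norm $O(s^{-1/2})$, which gives

$$\sum_jw_j\tau(\phi(G_j))\ge\sum_jw_j\tau(\phi(G_j'))\ge(1-O(\sqrt s))\,q(R').$$

By (F2), $Q_s=Q+O(\sqrt s)$. Together with Theorem 1, this shows that both $\Psi$ and $J$ are equal to

$$1-s^4\mu+s^5\big(Q+O(\sqrt s)\big). \tag{17}$$

The theorem follows from (14), (16), (17) and Lemma 2. ∎

### C. Comparing Two Paths

A planner needs only to compare paths, not to evaluate them. This is impossible too.

**Corollary 1.** *Fix a rational $b>1$. Consider a planar instance of bandwidth $b$, and a second path in the same network that hovers at one rational point with dwell time $b$. No algorithm decides which of the two has the smaller metric $J$, even under the promise that the metrics differ.*

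*Proof:* Take the instances of Step 3 with $s\mu<w_1$. By Jensen's inequality,

$$1>\Psi\ge(1+s^4\mu)^{-1}>(1+s^3w_1)^{-1}.$$

Let $J(y)$, $\Psi(y)$ and $\varepsilon(y)$ refer to hovering at $y$. By (10),

$$\Psi(y)=\Big(1+s^3\sum_jw_j\psi\big(sb|x_j-y|^{-4}\big)\Big)^{-1}.$$

This function is continuous off the sites and independent of $\beta$. It tends to one at infinity and is less than $\Psi$ near $x_1$. Hence its values at rational points approach $\Psi$ from below.

Run a supposed comparison algorithm in parallel over all rational $y$ off the sites and all $\beta$ allowed in Step 3. Whenever it prefers hovering, output $\Psi(y)-\varepsilon(y)$. In that event $J(y)\le J$, also if the promise fails, so Theorem 1 shows that the output is at most $\Psi$. If $\Psi(y)<\Psi$, then $J(y)<J$ for all small $\beta$, and such outputs do occur.

The outputs therefore have supremum $\Psi$. By (17), $Q$ is lower semicomputable at bandwidth $b$, which contradicts Steps 1 and 2 and Lemma 2. ∎

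## V. CONCLUSIONS

For weak sensors and one channel use per sample, the AF metric of [1] is asymptotically the true metric, and averaging it along a path loses nothing. Any fixed rational amount of extra bandwidth makes the metric of a path uncomputable in general, although the best codes are still nearly linear.

The hard instances are large, operate at low power and require high accuracy. We have not ruled out approximation within a fixed constant. Networks of a few strong sensors, feedback from the AV, and field reconstruction along a path also remain to be studied.

## APPENDIX A
## LINEARIZATION OF AN ARBITRARY CODE

We prove Lemma 1 with the standard Hoeffding and Hermite decompositions [14]. The idea is that the nonlinear response of the decoder to one sensor is nearly a function of a noisy copy of that sensor's signal, and this copy carries little information.

Note that $\|f\|^2\le N$ and $\sum_m\|V_m\|^2\le Np$. Let $\kappa=\beta_*^{1/5}$. Conditionally on $S$, define the Hoeffding components

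$$f_0=\mathbb E[f|S],\qquad f_m=\mathbb E[f|S,W_m]-f_0,\qquad f_Z=\mathbb E[f|S,Z]-f_0,$$

$$f_{mZ}=\mathbb E[f|S,W_m,Z]-f_0-f_m-f_Z.$$

They are mutually orthogonal, so their squared norms sum to at most $N$. Also $C_m=\mathbb E[f_mW_m^T]$.

Let $B(S)=\mathbb E[fZ^T|S]$, so that $\|B(S)\|^2\le N$. Let $\Pi=\Pi(S)$ be the spectral projection of $B(S)B(S)^T$ onto $[0,\kappa^{-2}]$. Put $B'=\Pi B(S)$ and $B=\mathbb EB'$. Then

$$\|B'\|_{op}\le1/\kappa,\qquad\operatorname{rank}(I-\Pi)\le\kappa^2|B(S)|^2,\qquad|B|\le\|B(S)\|. \tag{18}$$

The Gaussian vector $S-\sum_m\beta_mW_m$ is uncorrelated with every $U_m$ and with $Z$, hence independent of $Y$. So $\mathbb E[fS^T]=\sum_m\beta_mC_m$. Project $S-f$ onto the linear functions of $S$, the linear functions of each $W_m$, and the linear functions of $Z$ with coefficients depending on $S$. These subspaces are mutually orthogonal, and (6) follows.

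For (7), put $A_m(S)=\mathbb E[V_mW_m^T|S]$ and $\Delta=\Pi f_m-B'V_m$. Then

$$C_m-BA_m=\mathbb E[(I-\Pi)f_mW_m^T]+\mathbb E[\Delta W_m^T]+\mathbb E[B'(A_m(S)-A_m)]. \tag{19}$$

We bound the nuclear norm of each term.

*First term.* Condition on $S$. By Bessel's inequality, (18) and Cauchy–Schwarz, the norm is at most $\kappa\sqrt N\|f_m\|$.

*Second term.* Let $\nu=\kappa\beta_m\le1$, and write $Z=\sqrt\nu Z'+\sqrt{1-\nu}Z''$ with independent standard Gaussians $Z'$ and $Z''$. Averaging over $Z''$ multiplies Hermite components of degree $j$ in $Z$ by $\nu^{j/2}$. Neither $f_Z$ nor $f_{mZ}$ has a component of degree zero, and the degree-one component of $f_Z$ is $B(S)Z$. Therefore

$$\mathbb E[f|S,W_m,Z']=f_0+f_m+\sqrt\nu B(S)Z'+e,\qquad\|e\|\le\nu\sqrt N+\sqrt\nu\|f_{mZ}\|. \tag{20}$$

Let $\tilde Y=V_m+\sqrt\nu Z'$. Given $S$, the vector $Y-\tilde Y$ is independent of $(W_m,Z')$. So the left side of (20) is a function of $(S,\tilde Y)$. Substituting $\sqrt\nu Z'=\tilde Y-V_m$ and multiplying by $\Pi$, we see that $\Delta+\Pi e$ is also a function of $(S,\tilde Y)$. With $\hat W=\mathbb E[W_m|S,\tilde Y]$, this gives

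$$\mathbb E[\Delta W_m^T]=\mathbb E[\Delta\hat W^T]-\mathbb E[\Pi e(W_m-\hat W)^T].$$

The Gaussian rate-distortion and capacity bounds, in nats, give

$$\|\hat W\|^2\le-N\log\big(1-\|\hat W\|^2/N\big)\le2I(W_m;\tilde Y|S)\le\|V_m\|^2/\nu.$$

Since $\|\mathbb E[\xi\xi'^T]\|_*\le\|\xi\|\|\xi'\|$ for random vectors, the second term has norm at most

$$\big(\|f_m\|+\|V_m\|/\kappa\big)\|V_m\|/\sqrt\nu+\nu N+\sqrt{\nu N}\,\|f_{mZ}\|.$$

*Third term.* Let $\rho^2=\beta_m^2/(1+\beta_m^2)\le1/2$, and let $V_m^{(j)}$ be the Hermite component of $V_m$ of degree $j$ in $U_m/\sqrt{1+\beta_m^2}$. Gaussian integration by parts gives $A_m(S)=\beta_m^{-1}\nabla_S\mathbb E[V_m|S]$. Hence

$$\|A_m(S)-A_m\|^2=\beta_m^{-2}\sum_{j\ge2}j\rho^{2j}\|V_m^{(j)}\|^2\le2\beta_m^2\|V_m\|^2.$$

As $\|B'\|\le\sqrt N$, the third term has norm at most $\sqrt{2N}\beta_m\|V_m\|$.

Now multiply these bounds by $\beta_m$ and sum over $m$. Using $\beta_m\le\kappa^5$, $\beta_m/\sqrt\nu\le\kappa^2$ and Cauchy–Schwarz, we get

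$$\frac1N\sum_m\beta_m\|C_m-BA_m\|_*\le\kappa\sqrt\gamma+\kappa^2\sqrt p+\kappa p+\kappa\gamma+\kappa^3\sqrt\gamma+\kappa^5\sqrt{2\gamma p}.$$

The right side is at most $3\kappa(1+\gamma+p)$, which proves (7). ∎

## APPENDIX B
## REALIZING A QUADRATIC FORM IN THE PLANE

We prove Lemma 3. We use the interpolation nodes of Chung and Yao [15], and a limit in which a smooth kernel reproduces polynomials, in the spirit of [16].

Suppose that $h$ is square and invertible, and let $\boldsymbol a_j\in\mathbb R^d$ consist of the first $d$ entries of column $j$ of $h^{-1}$. Since $\Sigma^{-1}$ is the first diagonal block of $\Omega^{-1}$,

$$\Sigma^{-1}=\sum_jw_j^{-1}\boldsymbol a_j\boldsymbol a_j^T. \tag{21}$$

For $d\ge3$, the matrices $(e_u\pm e_v)(e_u\pm e_v)^T$ with $u<v$ span the symmetric matrices, and their sum is $2(d-1)I$. So every symmetric matrix near $I$ is a positive combination of them. It therefore suffices to find positions for which each $e_u\pm e_v$ is arbitrarily close to a multiple of some $\boldsymbol a_j$. The other sites are then given very large weights, and all data are made rational by continuity.

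*Lines.* Fix points $z_1,\dots,z_d$ with no three collinear. For $u<v$ and either sign, take an affine function with values $1$ and $\pm1$ at $z_u$ and $z_v$. Add to it a large multiple of a nonzero affine function vanishing at both points. This gives $n=d(d-1)$ affine functions $\ell_1,\dots,\ell_n$ such that the vectors $(1/\ell_i(z_v))_{v\le d}$ approximate all the $e_u\pm e_v$.

Add one more function $\ell_0$. Perturb the functions so that their zero lines avoid the $z_v$, no two are parallel, and no three are concurrent. The lines then meet in $F=\binom{n+1}2$ *nodes*, and $F$ is also the dimension of the space of polynomials of degree less than $n$. The product $\prod_{k\ne i,j}\ell_k$ vanishes at every node except $\{\ell_i=\ell_j=0\}$. Hence interpolation at the nodes is uniquely solvable. The Lagrange polynomial of the node $\{\ell_0=\ell_i=0\}$ is a nonzero multiple of $\chi/\ell_i$, where $\chi=\ell_1\cdots\ell_n$.

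*The last $F$ waypoints.* In complex notation, for $|x|<|y|$,

$$|y-x|^{-4}=\sum_{i,j\ge0}(i+1)(j+1)\,x^i\bar x^j\,y^{-i-2}\bar y^{-j-2}.$$

The coefficients are linearly independent functions of $y$. So we can choose $F$ waypoints $y_k\ne0$ such that the Taylor polynomials of degree $n-1$ at $0$ of the kernels $|y_k-x|^{-4}$ form a basis of the polynomials of degree less than $n$.

Let $\mathcal V$ be the span of these kernels. For each monomial of degree $i<n$, some $\varphi\in\mathcal V$ has this monomial as its Taylor polynomial, and $\lambda^{-i}\varphi(\lambda x)$ converges to the monomial as $\lambda\to0$. Thus, for small $\lambda$, interpolation from $\mathcal V$ at the nodes scaled by $\lambda$ is uniquely solvable. For its Lagrange functions $\varphi_j$, the values $\varphi_j(\lambda z_v)$ converge to those of the Lagrange polynomials at $z_v$. Fix a small $\lambda$.

*The sites and the first $d$ waypoints.* The sites are $\lambda z_1,\dots,\lambda z_d$, followed by the scaled nodes. Put $y_v$ at distance $(\xi/|\chi(z_v)|)^{1/4}$ from $\lambda z_v$, and let $E=\operatorname{diag}(\xi/|\chi(z_v)|)$. As $\xi\to0$,

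$$h\begin{pmatrix}E&0\\0&I\end{pmatrix}\to\begin{pmatrix}I&h'\\0&h''\end{pmatrix},$$

where $h''$ is invertible and $[h'h''^{-1}]_{vj}=\varphi_j(\lambda z_v)$. So $h$ is invertible for small $\xi$, and the upper right block of $h^{-1}$ is $-E(h'h''^{-1}+o(1))$.

For the node $\{\ell_0=\ell_i=0\}$, a multiple of $\boldsymbol a_j$ is therefore arbitrarily close to $(\operatorname{sign}\chi(z_v)/\ell_i(z_v))_{v\le d}$. Changing the signs of coordinates only permutes the vectors $\pm(e_u\pm e_v)$, so all the required directions occur. ∎

## APPENDIX C
## MIP\*=RE AND PROJECTIONS OF FIXED TRACE

Consider a game with finitely many questions, a rational distribution $\pi$ on question pairs, answers in $\{1,\dots,n\}$, and a predicate $V$ with values in $\{0,1\}$. For projections $\Pi_{xa}$ of a common size, let

$$\operatorname{win}(\Pi)=\sum_{x,x',a,a'}\pi(x,x')V(x,x',a,a')\,\tau(\Pi_{xa}\Pi_{x'a'}).$$

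The *synchronous value* is the supremum of $\operatorname{win}(\Pi)$ over complex projections of all finite sizes with $\sum_a\Pi_{xa}=I$ for every $x$.

**Lemma 4** (from [11]; see [12, Theorems 3.4 and 3.7] for the tracial formulation). *There is a computable map from Turing machines to games such that the synchronous value is $1$ if the machine halts, and at most $1/2$ otherwise.*

Replacing complex matrices by real ones of twice the size preserves the traces above. We may thus work with real projections.

*Proof of Lemma 2:* For arbitrary projections $\Pi_{xa}$, let $\delta^2=\sum_x\sum_{a\ne a'}\tau(\Pi_{xa}\Pi_{xa'})$. Let $\Gamma$ be the symmetric matrix of the quadratic form $-\operatorname{win}(\Pi)+160n^8\delta^2$, adding unused questions if needed so that $d\ge3$. Let $\omega_0$ be the infimum of this form without trace constraints. If the machine halts, then $\omega_0\le-1$.

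Suppose that it does not halt. Let $O_x=\sum_aa\Pi_{xa}$, and assign each eigenvalue of $O_x$ to a nearest element of $\{1,\dots,n\}$. The corresponding spectral projections $E_{xa}$ sum to $I$. We have

$$|(O_x-aI)\Pi_{xa}|_\tau\le\sum_{a'\ne a}a'|\Pi_{xa'}\Pi_{xa}|_\tau\le n^2\delta.$$

Eigenvalues not assigned to $a$ are at distance at least $1/2$ from $a$. Hence $|(I-E_{xa})\Pi_{xa}|_\tau\le2n^2\delta$, and so $|\Pi_{xa}-E_{xa}\Pi_{xa}E_{xa}|_\tau\le4n^2\delta$. Since $0\preceq E_{xa}\Pi_{xa}E_{xa}\preceq E_{xa}$, it follows that

$$\operatorname{win}(\Pi)\le\operatorname{win}(E)+8n^4\delta\le\tfrac12+8n^4\delta.$$

Minimizing over $\delta$ gives $\omega_0\ge-0.6$.

Finally, choose an integer $r\ge2+20\sum_{u,v}|\Gamma_{uv}|$. Given any projections, tensor them with $I_r$. Then enlarge or shrink each range so that its normalized trace moves by at most $1/r$, to a point of $\{1/r,\dots,1-1/r\}$. The form changes by at most $2\sum_{u,v}|\Gamma_{uv}|/r\le0.1$.

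Thus the machine fails to halt if and only if $\omega(\Gamma,\boldsymbol c)>-0.8$ for each of the finitely many grid points $\boldsymbol c$. If $\omega$ were lower semicomputable, the non-halting machines could be enumerated, which is impossible. ∎
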